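# Nearly Tight Bounds for Boosting with Sweeping Branching Programs

Claude

*Autonomous unpublished manuscript*

Under the δ-weak learning hypothesis, a vote of order $n=\delta^{-2}\ln(1/\varepsilon)$ base predicates has training error ε. We ask how much larger a branching program must be. We study *sweeping programs*, which pass repeatedly, in one fixed order, over intervals of a list of distinct predicates. Each sweep is charged its length times its width. Size $O(n\ln^2 n/\ln\ln n)$ always suffices, with $O(\ln^2 n)$ sweeps. Our main result is that, for every fixed $\kappa\in(0,1)$, all sufficiently small δ and all $\varepsilon\le 1/16$, sweeping programs with at most $\delta^{\kappa}n$ sweeps need size $n\ln^{2-\kappa}(1/\delta)$ in the worst case. The exponent 2 is therefore optimal for these programs when $\ln(1/\varepsilon)$ is at most polynomial in $1/\delta$. The proof shows that $k$ arbitrary time-varying automata with $w$ states retain almost no information about the sum of a sequence longer than $(2k)^{O(w^{1+\kappa})}$. As a consequence, a streaming algorithm with free access to its position needs $(1-o(1))\log_2\log N$ bits of memory to find the majority of $N$ random bits with probability $0.9$ in polylogarithmically many passes, and this is tight.

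## 1. INTRODUCTION

Boosting combines predicates that are slightly better than guessing into an accurate rule. The size of the rule depends on how it is represented. If the predicates have advantage δ, a vote of order $n=\delta^{-2}\ln(1/\varepsilon)$ of them reaches error ε, and in general that many are needed [Fre95]. Decision trees may need size exponential in $1/\delta$ [KM99]. Mansour and McAllester [MM02] showed that branching programs of size roughly $\delta^{-4}\ln^2(1/\varepsilon)$ suffice, and asked for a better upper bound or a lower bound.

A branching program pays for everything it remembers, so keeping a running count of a vote is expensive. It is cheaper to read the predicates many times and count modulo a different small prime each time. Sinha and Thathachar [ST97] used this idea to compute the majority of $N$ bits in size $O(N\log^3N)$. We adapt it to boosting and obtain size $O(n\ln^2n/\ln\ln n)$. The resulting program makes repeated sweeps over one list of predicates.

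One logarithmic factor in this bound comes from the number of sweeps and the other from their width. Our main contribution is to show that sweeping programs must pay for both. For fixed $\kappa\in(0,1)$ and small δ, a sweeping program with at most $\delta^\kappa n$ sweeps needs size $n\ln^{2-\kappa}(1/\delta)$ in the worst case. If its width is also bounded by a constant, it needs size $n\,\delta^{-\Omega(1)}$. The fixed order is a real restriction. The lower bound does not cover general branching programs, including those of [MM02], in which nodes of one level may test different predicates.

Earlier lower bounds for majority account for one logarithm. Oblivious programs need size $\Omega(N\log N)$ in any order of reading [AM88, BPRS90]; see also [LRT22]. On random inputs the task is known as the coin problem [BV10, BGZ21]. One pass needs $\Omega(\log N)$ bits of memory [BGW20], and $k$ passes need $\Omega((\log N)/k)$ bits [BGL+24]. These arguments measure the information carried between parts of the input. A sum has only about $\log N$ bits, so they leave open that $\log N$ passes with constant memory might suffice. We show that constant memory requires $N^{\Omega(1)}$ passes, and that polylogarithmically many passes require $(1-o(1))\log_2\log N$ bits.

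For automata whose transitions do not depend on time, statements of this kind follow from periodicity. Here every transition may be different. When all transitions are permutations, we use the fact that their orders divide $\mathrm{lcm}(1,\dots,w)=e^{O(w)}$. When they merge states, the effective width falls. This division is familiar from [KR65, BS95, BV10]. Removing one state at a time, however, costs a factor $e^{O(w)}$ in length for each state, and yields only the exponent $3/2$. We show that if few states are lost, then the set of occupied states varies only within a small fringe. The fringe is governed by much narrower automata, which we treat recursively.

Section 2 gives the definitions and Section 3 the upper bound. Section 4 proves the theorem on narrow automata, and Section 5 derives the lower bounds. Section 6 lists what remains open.

## 2. PRELIMINARIES

### 2.1. Learning Model

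Labels and predicates take values in $\{-1,1\}$. A training set is a finite multiset of pairs $\langle x,y\rangle$, and the training error of a rule is the fraction of pairs it labels wrongly. A class $\mathcal H$ satisfies the *δ-weak learning hypothesis* if, for every distribution on the training set, some $h\in\mathcal H$ has error at most $1/2-\delta$. Throughout, $\varepsilon\le1/16$ and

$$L=\ln(1/\varepsilon),\qquad \lambda=\ln(1/\delta),\qquad n=L/\delta^2 .$$

### 2.2. Sweeping Programs

**Definition 1.** Fix a list $h_1,\dots,h_N$ of distinct predicates. A *sweep* of width $w$ has states $[w]=\{1,\dots,w\}$ and tests the predicates in some interval of the list from left to right. At position $t$ it applies one of two maps $[w]\to[w]$, according to the value of $h_t(x)$. The maps may depend arbitrarily on the sweep and on $t$.

A *sweeping program* $T$ is a sequence of sweeps over one list. The first has a fixed start state. Fixed maps send the final state of each sweep to the start state of the next, and the last state to a label. The size $|T|$ is the sum over sweeps of length times width.

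Thus $T$ is a branching program with $|T|$ internal nodes. The designer chooses the list and its order. A $k$-pass streaming algorithm with $w$ memory states and free access to its position is a sweeping program of size $kwN$.

### 2.3. Blind Statistics

Let $\xi_1,\dots,\xi_C$ be independent random variables with finite ranges, called *letters*. A *score* is a sum $Z=\sum_tZ_t$, where $Z_t$ is a real function of $\xi_t$ with mean zero. Put $V(Z)=(C\sum_tEZ_t^4)^{1/2}$. Expanding and applying Cauchy–Schwarz gives

$$EZ^2\le V(Z),\qquad EZ^4\le 3V(Z)^2. \tag{1}$$

**Definition 2.** A function $R$ of the letters is *η-blind* if $E[E(Z\mid R)^2]\le\eta V(Z)$ for every score $Z$.

Any function of an η-blind statistic is η-blind. We will prove blindness by disclosing more information than is needed, using three rules.

**Lemma 2.1.** *Partition the letters into groups, and let $R_i$ be a statistic of group $i$. Suppose each $R_i$ is η-blind, except on groups holding at most $pC$ letters in total. Then $(R_i)_i$ is $(\eta+\sqrt p)$-blind.*

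*Proof.* Let $Z^{(i)}$ be the part of $Z$ in group $i$. The variables $E(Z^{(i)}\mid R_i)$ are independent with mean zero, so their second moments add. By Cauchy–Schwarz, $\sum_iV(Z^{(i)})\le V(Z)$, and the sum of $EZ_t^2$ over the exceptional letters is at most $\sqrt p\,V(Z)$. ∎

The second rule concerns nested blocks. Blocks of level 0 are letters, a block of level $i$ consists of $C_i$ consecutive blocks of level $i-1$, and the whole input has level $m$. In *round* $i$ we disclose one statistic of each block of level $i$. The choice of these statistics may depend on everything disclosed in earlier rounds.

By induction, the blocks of level $i-1$ are independent given the earlier rounds. We treat them, with their conditional distributions, as the letters of round $i$. The round is η-blind if each of its statistics is always η-blind for these letters.

**Lemma 2.2.** *The information disclosed in $m$ rounds, each η-blind, is $7m\eta$-blind.*

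*Proof.* Let $\mathcal F_i$ be the information after round $i$. Given $\mathcal F_{i-1}$, the variable $Z'=Z-E(Z\mid\mathcal F_{i-1})$ is a score on the blocks of level $i-1$. Say there are $C'$ such blocks. Conditional centering multiplies a fourth moment by at most 16. By (1), the term of block $b$ therefore has fourth moment at most $48(C/C')\sum_{t\in b}EZ_t^4$. Jensen's inequality gives

$$E\,V(Z')\le\sqrt{48}\,V(Z)\le7V(Z), \tag{2}$$

where $V(Z')$ is computed in the conditional distribution. By Lemma 2.1, each increment of the martingale $E(Z\mid\mathcal F_i)$ has second moment at most $7\eta V(Z)$. The increments are orthogonal. ∎

**Lemma 2.3.** *Let $R$ be η-blind and let $\mathcal G$ be an event of probability at least $1-\eta^2$. The statistic that reports $R$ on $\mathcal G$, and all the letters otherwise, is $16\eta$-blind.*

*Proof.* By (1), $E[Z^2;\mathcal G^c]\le\sqrt3\,\eta V(Z)$. The values $\rho$ of $R$ with $\Pr(\mathcal G\mid\rho)<1/2$ have total probability at most $2\eta^2$, so they contribute at most $\sqrt6\,\eta V(Z)$. Every other value contributes

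$$\Pr(\rho)\frac{E(Z1_{\mathcal G}\mid\rho)^2}{\Pr(\mathcal G\mid\rho)}\le4\Pr(\rho)\left(E(Z\mid\rho)^2+E(Z^21_{\mathcal G^c}\mid\rho)\right).$$

The total is at most $(4+5\sqrt3+\sqrt6)\eta V(Z)\le16\eta V(Z)$. ∎

## 3. BOOSTING WITH SWEEPING PROGRAMS

We begin with a form of the approximate division technique of [ST97].

**Lemma 3.1.** *Fix $\zeta>0$. Let $S=\sum_tm_th_t(x)$, where the $m_t$ are integers with $\sum_t|m_t|\le M$ and $M\ge16$, and let φ be real. Then $O(\ln M/\ln\ln M)$ sweeps of width $O(\ln M)$ compute $\varphi S$ modulo 1 to within ζ.*

*Proof.* Take the fewest initial primes $p_1,\dots,p_k$ whose product $P$ is at least $2M/\zeta$. Chebyshev's estimates give $p_k=O(\ln M)$ and $k=O(\ln M/\ln\ln M)$. Choose an integer $a$ with $|a/P-\varphi|\le1/P$, so that $aS/P$ is within $\zeta/2$ of $\varphi S$. By the Chinese remainder theorem, $a/P\equiv\sum_ja_j/p_j\pmod1$ for some integers $a_j$.

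Let $w_j$ be the least multiple of $p_j$ that is at least $k/\zeta$. The states of sweep $j$ are the multiples of $1/w_j$ modulo 1, and at position $t$ it adds $a_jm_th_t(x)/p_j$. Start at zero, and between sweeps round to the nearest state. The rounding errors total at most $\zeta/2$. ∎

**Theorem 3.2.** *Under the δ-weak learning hypothesis there is a sweeping program with training error at most ε, width $O(\ln n)$, $O(\lambda\ln n)$ sweeps, and size $O(n\ln^2n/\ln\ln n)$.*

*Proof.* The minimax theorem gives a distribution on $\mathcal H$ whose mean $\mu(x)$ satisfies $y\mu(x)\ge2\delta$ on every training pair. Draw predicates independently from it. For $0\le i\le m=\lceil\log_2(1/\delta)\rceil$, let $s_i=2^{-i}$, and let $\mu_i(x)$ be the average of the first $n_i=\lceil128\cdot4^i(L+m-i+2)\rceil$ predicates.

For each $x$, Hoeffding's inequality shows that, with probability at least $1-\varepsilon$, we have $|\mu_i(x)-\mu(x)|\le s_i/8$ for all $i$. Fix a draw for which this holds on all but a fraction ε of the training set, and consider a pair on which it holds. List the distinct predicates in order of first appearance.

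Stage $i$ starts with the guarantee $|\mu(x)|\le s_i$, so that $|\mu_i(x)/(4s_i)|\le9/32$. It computes $\mu_i(x)/(4s_i)$ by Lemma 3.1 with $\zeta=1/32$, sweeping at most the first $n_i$ positions. This gives an estimate within $s_i/4$ of $\mu(x)$. If the estimate exceeds $s_i/4$ in absolute value, its sign is the label, and two extra states carry that label to the end. Otherwise $|\mu(x)|\le s_i/2$, as the next stage requires.

Since $s_m/2<2\delta$, some stage finds the label. The size bound follows from $\sum_in_i=O(n)$. ∎

## 4. THE LIMITS OF NARROW SWEEPS

A *machine* of width $r$ assigns to each letter a map $A_t=A_t(\xi_t):[r]\to[r]$. Its *total map* is $A_C\circ\dots\circ A_1$. The *rank* of a map is the size of its image. State sets that vary with time and have at most $r$ elements are covered by relabeling and padding.

**Definition 3.** Let $\ell(r,q)$ be the least positive integer such that, for any $C\ge\ell(r,q)$ independent letters and any family of at most $q$ machines of width $r$, the tuple of total maps is $(1/q)$-blind.

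The function ℓ is nondecreasing in both arguments, and $\ell(1,q)=\ell(r,1)=1$. We will show that it is finite and bound it. The first lemma handles permutations. It is related to the weight bound for regular programs in [BRRY14], but depends only logarithmically on the number of states.

**Lemma 4.1.** *Let $g_t=g_t(\xi_t)$ lie in a finite group $G$ whose elements have order at most $M$. Then $U=g_C\cdots g_1$ is $23M^2\sqrt{\ln|G|/C}$-blind.*

*Proof.* Let $U_t=g_t\cdots g_1$ have distribution $\mu_t$. Put $F=E(Z\mid U)$, regarded as a function on $G$, and $F_t(u)=E\,F(g_C\cdots g_{t+1}u)$.

Fix $t$ and take an independent copy $(g_t',Z_t')$ of $(g_t,Z_t)$. Put $\nu=g_t\mu_{t-1}$, $\nu'=g_t'\mu_{t-1}$ and $h=g_t'g_t^{-1}$. Then

$$E[Z_tF(U)]=\tfrac12E[(Z_t-Z_t')c_t],\qquad c_t=\sum_v\nu(v)\big(F_t(v)-F_t(hv)\big).$$

The differences $F_t(v)-F_t(hv)$ sum to zero on each orbit $\mathcal O$ of $h$. We may therefore replace $\nu(v)$ by $\nu(v)-\min_{\mathcal O}\nu$. Since $\nu'$ is ν shifted one step along the orbit,

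$$0\le\nu(v)-\min_{\mathcal O}\nu\le2\sqrt{\nu(v)}\sum_{u\in\mathcal O}\left|\sqrt{\nu(u)}-\sqrt{\nu'(u)}\right|.$$

Orbits have at most $M$ elements, so Cauchy–Schwarz gives $|c_t|\le2Ma_tb_t$, where

$$a_t^2=\sum_v\nu(v)\big(F_t(v)-F_t(hv)\big)^2,\qquad b_t^2=\|\sqrt\nu-\sqrt{\nu'}\|_2^2 .$$

Since $F_t(U_t)$ is a martingale, $\sum_tEa_t^2\le2EF^2$. Squared Hellinger distance is at most relative entropy, so

$$Eb_t^2\le4E\,\mathrm{KL}(\nu\|\mu_t)=4\big(H(\mu_t)-H(\mu_{t-1})\big),$$

where $H$ is Shannon entropy. As $b_t^2\le2$, we get $\sum_tEb_t^4\le8\ln|G|$. Hölder's inequality now gives

$$EF^2=E[ZF(U)]\le M\Big(16\sum_tEZ_t^4\Big)^{1/4}(2EF^2)^{1/2}(8\ln|G|)^{1/4},$$

which rearranges to the claim. ∎

We next describe machines that lose little rank.

**Definition 4.** A machine is *$(\Delta,\theta)$-tame* on an interval of letters if there are a set $I_0\subseteq[r]$ with $|I_0|>r-\Delta$, and fixed disjoint sets $Y_t,X_t\subseteq[r]$ with $|X_t|\le2\Delta-2$, with the following property. With probability at least $1-\theta$, the image $I_t$ of $I_0$ after $t$ letters of the interval satisfies, for all $t\ge0$,

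$$|I_t|=|I_0|\quad\text{and}\quad Y_t\subseteq I_t\subseteq Y_t\cup X_t. \tag{3}$$

**Lemma 4.2.** *Let $1\le\Delta<r$ and $0<\theta\le1/2$. Suppose the total map has rank greater than $r-\Delta$ with probability at least $1/2$. Then one can mark $(r/\theta)^{O(r)}$ positions so that the machine is $(\Delta,\theta)$-tame on every interval without a mark.*

*Proof.* For $0\le i\le r$ let $\theta_i=(\theta/r^2)^{i+1}$. For $J\subseteq[r]$, let $\phi_{s,e}(J)$ be the probability that $A_e\circ\dots\circ A_{s+1}$ is not injective on $J$.

Starting at $s=0$, increase $e$ as long as some set of size $r-\Delta+1$ has $\phi_{s,e}\le\theta_r$. Call the resulting interval $(s,e]$ a *piece*. Mark the next position and start again after it.

A piece together with its mark shrinks any given set of size greater than $r-\Delta$ with probability greater than $\theta_r$. The composition of all earlier maps has rank greater than $r-\Delta$ with probability at least $1/2$. That rank can fall at most Δ times from values above $r-\Delta$. Taking expectations, there are at most $2\Delta/\theta_r$ marks so far.

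Within a piece $(s,e]$ define

$$\alpha_i(t)=\max\{|J|:\phi_{t,e}(J)\le\theta_i\}.$$

If $\phi_{t,e}(J)\le\theta_i$, then by averaging some value of the next letter maps $J$ injectively to a set with $\phi_{t+1,e}\le\theta_i$. Hence $\alpha_i(t)$ is nondecreasing in $t$, and it exceeds $r-\Delta$. Mark also every position at which some $\alpha_i$ changes. This adds at most $r(r+1)$ marks per piece.

Consider an interval without marks. On it the numbers $\alpha_0\ge\dots\ge\alpha_r$ are constant and lie in $[r]$, so $\alpha_i=\alpha_{i+1}=\rho$ for some $i$. At the start of the interval choose $I_0$ of size ρ whose probability of a collision by time $e$ is at most $\theta_{i+1}$. Let $\Gamma_t$ be the graph on $[r]$ joining $u$ and $v$ when $\phi_{t,e}(\{u,v\})>\theta_i/r^2$. Every independent set of $\Gamma_t$ has $\phi_{t,e}\le\theta_i$, and so has size at most ρ.

The conditional probability that $I_0$ suffers a collision by time $e$ is a nonnegative martingale. By the maximal inequality, it stays at most $\theta_i/r^2$ with probability at least $1-\theta$. On that event the image of $I_0$ at each time $t$ of the interval is an independent set of $\Gamma_t$ of size ρ, and hence a maximum one.

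Let $Y_t$ be the intersection of all maximum independent sets of $\Gamma_t$, and let $X_t$ be the rest of their union. Then (3) holds on this event, after shifting the time index. A lemma of Hajnal [Haj65] states that the intersection $Y$ and union $W$ of any nonempty family of maximum independent sets satisfy $|Y|+|W|\ge2\rho$. Thus $|X_t|\le2(r-\rho)\le2\Delta-2$.

For completeness, Hajnal's inequality holds with equality for one set. When a set $J$ is added, $(J\cap W)\cup Y$ is independent, so $|Y\setminus J|\le\rho-|J\cap W|=|J\setminus W|$. The union therefore gains at least as much as the intersection loses. ∎

**Lemma 4.3.** *Let $1\le\Delta<r\le Q$. There is a length $\ell_0\le Q^{O(r)}\ell(2\Delta-1,Q)^2$ such that the total maps of any $Q$ or fewer machines of width $r$ that are $(\Delta,Q^{-3})$-tame on $\ell_0$ letters are jointly $(560/Q)$-blind.*

*Proof.* Let $\mathcal G$ be the event that (3) holds for all the machines. It has probability at least $1-Q^{-2}$. We use five rounds, each $(1/Q)$-blind. They are described for one machine and carried out for all machines together. Write $\rho=|I_0|$.

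1. Form an auxiliary machine with states $X_t\cup\{\bot\}$. It sends $v\in X_{t-1}$ to $A_t(v)$ if that state is in $X_t$, and to the absorbing state ⊥ otherwise. Its width is at most $2\Delta-1$. Disclose its map on each block of $C_1=\ell(2\Delta-1,Q)$ letters.

2. Let $P_t:\mathbb F_2^{X_{t-1}}\to\mathbb F_2^{X_t}$ be the linear extension of the auxiliary map, with ⊥ read as zero. Let $e_t$ be the indicator of $A_t(Y_{t-1})\cap X_t$. Define $z_0=1_{I_0\cap X_0}$ and $z_t=P_tz_{t-1}+e_t$. On $\mathcal G$, injectivity gives $z_t=1_{I_t\cap X_t}$.

   Each block of level 1 acts on $z$ by an affine map whose linear part is now known. The translation part of a block of level 2 is therefore a sum of conditionally independent vectors over $\mathbb F_2$. Disclose this sum. By Lemma 4.1, $C_2=Q^{O(1)}$ suffices.

3. Now $z_t$ is known at every boundary of level 2. Let $J_t=Y_t\cup\mathrm{supp}(z_t)$ if this set has size ρ, and $J_t=[\rho]$ otherwise. On $\mathcal G$ we have $J_t=I_t$.

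   To a block of level 2 from time $t$ to time $t'$, assign the restriction of its map to $J_t$ if this is a bijection onto $J_{t'}$. Otherwise assign the increasing bijection. Disclose the product of these bijections on each block of level 3. Identifying each $J_t$ with $[\rho]$, we apply Lemma 4.1 to a product of at most $Q$ symmetric groups, with $M=\mathrm{lcm}(1,\dots,r)=e^{O(r)}$. Thus $C_3=Q^{O(r)}$ suffices.

4. At the boundaries of level 3 use the states $([r]\setminus J_t)\cup\{\bot\}$. A block ending at $t'$ sends a state to its image if the image is outside $J_{t'}$, and to the absorbing state ⊥ otherwise. This machine has width at most Δ. Disclose its map on each block of level 4, with $C_4=\ell(2\Delta-1,Q)$.

5. For each start state outside $J_0$, we now know the first block of level 4 in which it reaches ⊥, if there is one. Disclose these blocks completely. There are at most $Qr$ of them in all, so by Lemma 2.1, $C_5=Q^4$ suffices.

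On $\mathcal G$ these disclosures determine the total maps. Round 3 follows every state in $I_t$. Round 4 follows any other start state up to the block in which it joins $I_t$, and round 5 follows it through that block. Take $\ell_0=C_1\cdots C_5$. Lemmas 2.2 and 2.3 give blindness $16\cdot35/Q$. ∎

**Lemma 4.4.** *There is an absolute integer $a$ with the following property. Let $1\le\Delta<r\le q$, and take at most $q$ machines of width $r$, each of whose total maps has rank greater than $r-\Delta$ with probability at least $1/2$. If $C\ge q^{ar}\ell(2\Delta-1,q^a)^2$, the total maps are jointly $(1/q)$-blind.*

*Proof.* Let $Q=1120q$. Apply Lemma 4.2 to each machine with $\theta=Q^{-3}$, obtaining $q^{O(r)}$ marks in all. Cut the input into intervals of the length $\ell_0$ of Lemma 4.3. Disclose the total maps on intervals without marks, and disclose the other intervals and the remainder completely. For large enough $a$, the latter hold at most a fraction $1/(4q^2)$ of the letters. Now apply Lemmas 4.3 and 2.1. ∎

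A machine that loses much rank can instead be replaced by a narrower one. This gives a recurrence.

**Lemma 4.5.** *There is an absolute integer $b$ such that, for integers $D\ge4$, $r\ge2$, $q\ge\max(r,D)$ and $\Delta=\lceil r/D\rceil$,*

$$\ell(r,q)\le\left(q^{br}\,\ell(2\Delta-1,q^b)^2\right)^D.$$

*Proof.* Let $Q=448Dq$. Say that a block has *effective width* $s$ for a machine if, given the disclosures so far, its map is either known or of the form $F''\circ A\circ F'$. Here $F':[r]\to[s]$ and $F'':[s]\to[r]$ are known, and $A$ depends only on the block. Initially every letter has effective width $r$.

On a run of blocks of effective width $s$, absorb the known maps between consecutive unknown ones into those unknown ones. The map of the run is then known, or is the total map of a machine of width $s$ composed with known maps at its two ends. Call this the *derived machine*. Its letters are the blocks.

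We describe a round that lowers the effective width from $s\ge2$ to $s'=\max(s-\Delta,1)$ for all machines. A new block consists of $2Q^4$ *windows*, each of $Q^{ar}\ell(2\Delta-1,Q^a)^2$ old blocks. A window is *lossy* for a derived machine if its map has rank at most $s'$ with conditional probability greater than $1/2$.

For each machine, disclose completely its first $Q$ and last $Q$ lossy windows, or all of them if there are at most $2Q$. In every remaining window, disclose the maps of the derived machines for which that window is not lossy. At most a fraction $Q^{-2}$ of the windows is disclosed completely. By Lemmas 4.4 and 2.1, this statistic is $(2/Q)$-blind.

If a machine has at most $2Q$ lossy windows, its map on the new block is known. Otherwise its map is known on the prefix ending with its $Q$th lossy window, and on the corresponding suffix. Except with probability $2\cdot2^{-Q}$, both maps have rank at most $s'$. The new block then has effective width $s'$.

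If this fails for any machine, disclose the whole new block. That has probability at most $2q2^{-Q}\le(2/Q)^2$, so the round is $(32/Q)$-blind by Lemma 2.3.

After at most $D$ rounds the effective width is 1, and all maps are known. By Lemma 2.2, the disclosures on a final block have blindness $224D/Q=1/(2q)$. Lemma 2.1 extends this, with blindness $1/q$, to every input at least $4q^2$ times as long. Since $Q\le q^7$, the stated bound follows. ∎

**Theorem 4.6.** *For every $\kappa\in(0,1)$ there is $c_\kappa\ge1$ such that $\ell(r,q)\le q^{c_\kappa r^{1+\kappa}}$ for all positive integers $r$ and $q$.*

*Proof.* Choose $D$ with $D^\kappa\ge36b$, and let $c=2bD$. We first prove $\ell(r,q)\le q^{cr^{1+\kappa}}$ for $q\ge\max(r,D)$, by induction on $r$. The case $r=1$ is trivial. If $2\le r\le D$, then $\Delta=1$ and Lemma 4.5 gives the exponent $bDr$. If $r>D$, then $2\Delta-1\le3r/D<r$, and the exponent is at most

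$$bDr+2bDc(3r/D)^{1+\kappa}\le\tfrac12cr+18bD^{-\kappa}cr^{1+\kappa}\le cr^{1+\kappa}.$$

For $2\le q<\max(r,D)$, use $\ell(r,q)\le\ell(r,rD)$. This multiplies the exponent by at most $\log_2(rD)$, which is absorbed by running the argument with $\kappa/2$. ∎

## 5. A LOWER BOUND FOR BOOSTING

A small program can afford only a few wide sweeps. For these we follow a single start state rather than the total map. The next lemma is a form of the cube-root phenomenon for one pass found in [BGZ21]. Its potential function resembles the spread used in [PPT+09].

**Lemma 5.1.** *The final state of a machine of width $W$, run from a fixed start state, is $3(W^2/C)^{1/18}$-blind.*

*Proof.* Let $F$ be the conditional mean of $Z$ given the final state. Let $p_t$ be the probability that $F>0$ given the first $t$ letters, and let $d_t=p_t-p_{t-1}$. Write $\pi_{t,v}$ for the probability of state $v$ before letter $t$, and $m_{t,v}$ for the mean of $|d_t|$ given that state. Then $\sum_{t,v}\pi_{t,v}m_{t,v}^2\le\sum_tEd_t^2\le1$.

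For an independent run $p_t'$, the process $|p_t-p_t'|$ is a submartingale bounded by 1. When both runs are at $v$, its expected increase is at least $m_{t,v}$. Hence $\sum_{t,v}\pi_{t,v}^2m_{t,v}\le1$.

By Hölder's inequality, these two bounds give $\sum_tE|d_t|=\sum_{t,v}\pi_{t,v}m_{t,v}\le(CW)^{1/3}$, and then $\sum_tE|d_t|^{4/3}\le(CW)^{2/9}$. Therefore

$$E|F|=2\sum_tE[Z_td_t]\le2\Big(\sum_tEZ_t^4\Big)^{1/4}(CW)^{1/6}=2V(Z)^{1/2}(W^2/C)^{1/12}.$$

The claim follows from $EF^2\le(E|F|)^{2/3}(EF^4)^{1/3}$ and (1). ∎

In the *coin problem* with bias β, a label $y$ is uniform in $\{-1,1\}$. Given $y$, the bits $x_t\in\{-1,1\}$ are independent with mean $\beta y$. The program tests the bits and must guess $y$. Fix $\kappa\in(0,1)$, let δ be sufficiently small in terms of κ, and let $0<\beta\le4\delta$.

Put $B_1=\lfloor\delta^{-\kappa/4}\rfloor$ and $B=B_1^2$. We treat two cases together.

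- **(a)** Widths are arbitrary. Put $r=\lfloor\lambda^{1-\kappa/4}\rfloor$ and $K=\lceil\lambda^{2-\kappa/2}\rceil$.
- **(b)** All widths are at most $w$. Put $r=w$ and $K=\lfloor B_1^{1/(c_\kappa w^{1+\kappa})}\rfloor$.

In both cases $K\le B_1$ and $\ell(r,K)\le B_1$. In case (a), the second inequality follows from Theorem 4.6 with $\kappa/4$, which gives $\ln\ell(r,K)=O(\lambda^{1-\kappa^2/16}\ln\lambda)=o(\lambda)$.

Given a sweeping program $T$, cut its list into blocks of $B$ positions, padding with unused bits. Ignore blocks that no sweep meets. A block is *broken* if some sweep covers part but not all of it. The *load* $K_b$ of an unbroken block $b$ is the total width of the sweeps covering it, so

$$\sum_{b\text{ unbroken}}BK_b\le|T|. \tag{4}$$

An unbroken block is *light* if $K_b\le K$. A sweep is *narrow* if its width is at most $r$, and *wide* otherwise.

The *transcript* τ records the states in which each sweep enters and leaves each block it meets. For a light block it also records $R_b$, the maps of the narrow sweeps on each of the $B_1$ sub-blocks of length $B_1$. For any other block it records all the bits. The transcript determines the output.

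The inputs with a given transcript form a product $\prod_b\mathcal E_b$. Here $\mathcal E_b$ consists of the contents of block $b$ that agree with its record and carry each recorded entry state to the recorded exit state. This follows by induction along the computation.

From now on, expectations refer to *unbiased* bits. Let $S_b$ be the sum of the bits in block $b$, and put $\Lambda_b=E[E(S_b\mid\tau)^2]\le B$.

**Lemma 5.2.** *If $T$ solves the coin problem with error at most $2\varepsilon$, then*

$$L/4\le\sum_b\left(\beta^2\Lambda_b+3\beta^4B^2\right).$$

*Proof.* Let $P_+$ and $P_-$ be the distributions of τ under the two labels, and let $\mathcal A=\sum_\tau\sqrt{P_+(\tau)P_-(\tau)}$. The error is at least $\frac12\sum_\tau\min(P_+,P_-)\ge\mathcal A^2/4$. Thus $-2\ln\mathcal A\ge\ln(1/(8\varepsilon))\ge L/4$.

Choose $\vartheta\ge\beta$ with $\tanh\vartheta=\beta$. Relative to unbiased bits, a block has density $(1-\beta^2)^{B/2}e^{\pm\vartheta S_b}$. The product structure gives

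$$\mathcal A=E\prod_b\left[(1-\beta^2)^B\,E(e^{\vartheta S_b}\mid\tau)\,E(e^{-\vartheta S_b}\mid\tau)\right]^{1/2}.$$

The product of the two conditional means equals $E(\cosh\vartheta(S_b-S_b')\mid\tau)$, where $S_b'$ is a conditionally independent copy. It is therefore at least $1+\beta^2\sigma_b^2$, where $\sigma_b^2=\mathrm{Var}(S_b\mid\tau)$. By Jensen's inequality,

$$2\ln\mathcal A\ge\sum_b\left(B\ln(1-\beta^2)+E\ln(1+\beta^2\sigma_b^2)\right).$$

We have $E\sigma_b^2=B-\Lambda_b$ and $E\sigma_b^4\le ES_b^4\le3B^2$. The inequalities $\ln(1-\beta^2)\ge-\beta^2-\beta^4$ and $\ln(1+z)\ge z-z^2/2$ finish the proof. ∎

**Lemma 5.3.** *Every light block has $\Lambda_b\le3B/K$.*

*Proof.* At most $K$ sweeps cover the block. Since $\ell(r,K)\le B_1$ and $V(S_b)=B$, Lemma 2.1 gives $E[E(S_b\mid R_b)^2]\le B/K$. If no wide sweep covers the block, then $\mathcal E_b$ is determined by $R_b$ and we are done. This includes case (b).

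Otherwise run the wide sweeps in parallel as one machine, with total map $U$. There are at most $K/r$ of them, so its width $W$ satisfies $\ln W\le(K/r)\ln K=o(\lambda)$. Put $S'=S_b-E(S_b\mid R_b)$. For each fixed start state $u$, let $F_u=E(S'\mid R_b,U(u))$. Given $R_b$, the sub-blocks are independent. Lemma 5.1 and (2) give

$$EF_u^2\le21B(W^2/B_1)^{1/18}.$$

By the description of $\mathcal E_b$, we have $E(S_b\mid\tau)=E(S_b\mid R_b)+F_u$, where $u$ is the tuple of entry states recorded in τ. This tuple may depend on the block itself, so we bound $F_u^2$ by its sum over all $W$ start states. Then

$$\Lambda_b\le2B/K+42BW(W^2/B_1)^{1/18}\le3B/K$$

for small δ, because $W$ and $K$ are $\delta^{-o(1)}$. ∎

**Theorem 5.4.** *For every $\kappa\in(0,1)$ there are $c,\delta_0>0$ such that the following holds for all $\delta\le\delta_0$ and $\varepsilon\le1/16$. There are a training set and a class $\mathcal H$ satisfying the δ-weak learning hypothesis for which every sweeping program $T$ with at most $\delta^\kappa n$ sweeps and training error at most ε has*

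$$|T|\ge\frac{\ln(1/\varepsilon)}{\delta^2}\,\ln^{2-\kappa}\frac1\delta .$$

*If all its sweeps have width at most $w$, then also $|T|\ge c\,n\,\delta^{-c/w^{1+\kappa}}$. The same bounds hold for programs with at most $\delta^\kappa n$ sweeps that solve the coin problem with bias $\beta\le4\delta$ and error at most $2\varepsilon$.*

*Proof.* Consider the coin problem first. Every unbroken block has $\Lambda_b\le3BK_b/K$. For light blocks this is Lemma 5.3, and for the others it follows from $\Lambda_b\le B$. Each sweep breaks at most two blocks. Also $\delta^2B\le1/K$. Lemma 5.2 and (4) now give

$$L=O\!\left(\delta^2|T|/K+\delta^2B\cdot\delta^\kappa n\right)=O\!\left(\delta^2|T|/K+\delta^{\kappa/2}L\right).$$

For small δ this forces $|T|=\Omega(nK)$. The two choices of $K$ give the two bounds.

To obtain a training set, choose a rational $\beta\in[3\delta,4\delta]$ and $N\ge2n$. Condition the coin problem on the event $y\sum_{t\le N}x_t\ge2\delta N$. By Hoeffding's inequality this event has probability at least $1-\varepsilon$. List each pair $\langle x,y\rangle$ with multiplicity proportional to its conditional probability, and let $\mathcal H$ consist of the $N$ coordinates.

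Under any distribution on these pairs, a random coordinate has error at most $1/2-\delta$. Hence the weak learning hypothesis holds. A program with training error at most ε solves the unconditioned coin problem with error at most $2\varepsilon$. ∎

The program of Theorem 3.2 has fewer than $\delta^\kappa n$ sweeps when δ is small. If $L\le\delta^{-O(1)}$, then $\ln n=\Theta(\lambda)$, so the two theorems agree up to a factor $\lambda^{o(1)}$.

**Corollary 5.5.** *Let $N$ be odd and let $\kappa\in(0,1)$ be fixed.*

*(i) A sweeping program that computes the majority of $N$ bits in at most $N^{1-\kappa}$ sweeps has size $\Omega(N\ln^{2-\kappa}N)$.*

*(ii) Suppose a $k$-pass streaming algorithm with $w$ states, possibly randomized and with free access to its position, finds the majority of $N$ uniform bits with probability at least $0.9$. Then $w^{1+\kappa}\ln(2k)=\Omega(\ln N)$.*

*(iii) For $\ln N\le k\le\exp((\ln N)^{o(1)})$, the least memory for the task in (ii) is $(1\pm o(1))\log_2\ln N$ bits.*

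*Proof.* For (i), take $\delta=N^{-1/2}$ and $\varepsilon=1/16$. Majority solves the coin problem with bias $4\delta$ and error at most $e^{-8}$, so Theorem 5.4 applies.

For (ii), fix the algorithm's random choices so that its success probability is still at least $0.9$. Its output $F\in\{-1,1\}$ is then a function of the $k$ total maps. If $S$ is the sum of the bits and $N$ is large,

$$E[FS]\ge E|S|-2\sqrt{0.1N}\ge0.15\sqrt N .$$

The total maps are therefore not $(1/50)$-blind, and $N<\ell(w,50k)$. Now apply Theorem 4.6.

Since κ is arbitrary, (ii) gives the lower bound in (iii). For the upper bound, use Lemma 3.1 with $\varphi=1/(20\sqrt N)$ and $\zeta=1/400$. This finds the sign of $S$ whenever $\sqrt N/20<|S|\le5\sqrt N$, which has probability greater than $0.9$ for large $N$. ∎

## 6. SUMMARY AND OPEN PROBLEMS

For sweeping programs with at most $\delta^\kappa n$ sweeps, and $\ln(1/\varepsilon)$ at most polynomial in $1/\delta$, the worst-case size needed for boosting is

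$$\delta^{-2}\ln(1/\varepsilon)\,\ln^{2-o(1)}(1/\delta)$$

as δ tends to zero. Counting modulo small primes is thus nearly optimal among these programs. Sweeps of width well below $\ln(1/\delta)$ contribute almost nothing, even when there are polylogarithmically many of them.

The question of [MM02] is not settled here for unrestricted branching programs. Theorem 3.2 applies to them, but Lemma 4.1 relies on a common order of reading. Barrington's construction [Bar89] shows how much noncommuting permutations can do when variables are revisited freely, and we do not know whether this helps at nearly linear size.

Our lower bound grows with $\ln(1/\delta)$, while the upper bound grows with $\ln n$. When δ is fixed and ε tends to zero, the proof does not determine the overhead. That regime appears to need a large-deviation version of Theorem 4.6.

Finally, it is open whether the exponent $r^{1+\kappa}$ in Theorem 4.6 can be reduced to $O(r)$, and whether the factor $\ln^2n/\ln\ln n$ of Theorem 3.2 is exact.
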